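# Uniform Inconsistency of Temporal Weak-Form Regression for Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak-form least squares with time-dependent test functions is known to be biased for stochastic differential equations. Existing theorems treat one fixed window repeated along the record, and they assume either reversibility or that a lag sum does not cancel. We prove a finite-sample lower bound that is uniform over deterministic families of test functions. With probability bounded below, the coefficient error exceeds a fixed constant, whatever the record length and whatever the number, width, shape, overlap and weighting of the test functions. The bound covers regular reversible diffusions, and irreversible ones whose library approximates the osmotic velocity. Sampled data require a resolution condition. Examples show that neither condition can be dropped. The proof rests on an equivalence of second and fourth moments for quadratic functionals of a nonlinear diffusion, with a constant independent of the time kernel.

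## 1. Introduction

### 1.1 The Estimation Problem

Consider a stationary solution of

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_t\in\mathbb R^d, \tag{1}$$

whose drift is a combination $b=\Theta c^*=\sum_kc_k^*f_k$ of known vector fields. Weak SINDy [3] estimates $c^*$ by integrating the equation against functions of time $\varphi_1,\dots,\varphi_M$ and applying least squares to the resulting linear system. No derivative of the data is needed.

### 1.2 The Endogeneity Problem and What Was Left Open

For (1), the same Brownian increments enter the residual and the regressors. Eshwar and Honnavar [1, Theorem 2] showed that, for a scalar equation and tiled windows of fixed width $L$, the estimator tends to $c^*+G_L^{-1}q_L$. They deduce inconsistency under the hypothesis that the cross term $q_L$ does not cancel. Ruzayqat, Bortz and Dukić [2, Proposition 1] proved that the limit is zero for every reversible diffusion.

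Two questions remain.

1. Could a different design succeed? The test functions might change with the record length, mix many scales, or carry very unequal weights. In [1], no claim is made that state-dependent weights are necessary.
2. Can the cross term cancel when the diffusion is irreversible?

### 1.3 The Result and What Sets It Apart

Let $b^\dagger$ be the drift of the time-reversed process. The field $u=(b+b^\dagger)/2$ is the *osmotic velocity*. It equals $b$ for reversible diffusions, which include all nondegenerate stationary scalar ones.

**Theorem 1 (Endogeneity of all temporal projections, informal).** *Let the diffusion be regular and exponentially mixing. Suppose the library spans the constants, the drift, and a field close enough to $u$. Then there are $\varepsilon,p_0>0$ such that*

$$\mathbb P\big(|\hat c-c^*|\ge\varepsilon\big)\ge p_0$$

*for every $T$, every $M$ and all deterministic $\varphi_1,\dots,\varphi_M\in L^2[0,T]$ that give a nontrivial regression. The same holds for sampled data if the sampling resolves the test functions.*

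Theorem 3 is the precise statement. No ergodic theorem applies to an arbitrary family, so the proof takes a different route. First, one component of the normal equations has a cross term with negative mean for every test function. This alone is not enough: for oscillatory test functions the fluctuations can be arbitrarily larger than the mean, which might then come from rare events. Second, a moment comparison (Theorem 4) excludes that possibility.

### 1.4 Relation to Existing Work

*Temporal weak forms.* The closest results are [1] and [2]. The fixed-window limit formula appears in both. The zero limit is due to [1] for the Ornstein–Uhlenbeck process and to [2] for general reversible diffusions. Our additions are uniformity over test functions, finite-sample validity, and the irreversible case. A related bias for linear continuous-time autoregressions was studied in [10].

*Consistent alternatives.* State-dependent kernels [1], martingale estimating functions [13] and instrumental variables [2] use different normal equations. Our theorem shows that tuning deterministic test functions cannot replace these remedies.

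*Time reversal.* The osmotic velocity is Nelson's [4], and [5] treats reversed diffusions. The split of the drift into time-even and time-odd parts is used for inference in [6, 7].

*Moment comparison.* For polynomials of Gaussian variables, equivalence of moments is classical [9]. We know of no earlier version for quadratic functionals of nonlinear diffusions. Our proof combines forward and backward martingales, an idea of Lyons and Zheng [8], in a decomposition modelled on Hoeffding's.

## 2. Background and Setup

### 2.1 The Temporal Weak Projection

Let $\varphi_1,\dots,\varphi_M\in L^2[0,T]$ be deterministic. For continuous observation, written $\Delta t=0$, put $\alpha_j(dt)=\varphi_j(t)\,dt$. For observations at $t_n=n\Delta t$, take $\varphi_j$ constant on each $[t_n,t_{n+1})$ and put $\alpha_j=\Delta t\sum_n\varphi_j(t_n)\delta_{t_n}$. In both cases set

$$S_j=\int\varphi_j\,dX,\qquad A_j[f]=\int f(X_t)\,\alpha_j(dt).$$

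For $\Delta t>0$ these are the left-endpoint sums of [1]. Let $S$ stack the $S_j$, and let the $k$th column of $A$ stack the $A_j[f_k]$. The estimator $\hat c$ is any minimiser of $|S-Ac|^2$. A deterministic weight matrix on the $M$ equations can be absorbed into the $\varphi_j$.

### 2.2 The Size of a Family

For a finite signed measure $\alpha$, or a density, write

$$\|\alpha\|_{-1}^2=\frac12\iint e^{-|s-t|}\alpha(ds)\alpha(dt)=\frac1{2\pi}\int\frac{|\hat\alpha(\omega)|^2}{1+\omega^2}\,d\omega .$$

Let $\Gamma$ be the largest eigenvalue of the matrix $(\int\varphi_i\varphi_j\,dt)_{ij}$, and define

$$\tau=\sum_j\|\varphi_j\|_{-1}^2,\qquad \Omega^2=\frac1\tau\sum_j\|\varphi_j\|_{L^2}^2\ \ge1,\qquad n_{\rm eff}=\frac{\tau}{\Gamma\Omega^2}.$$

Here $\Omega$ measures bandwidth and $n_{\rm eff}$ is an effective number of equations. For $M$ disjoint boxcars of width $L$, we have $\Omega^2=L/(L-1+e^{-L})\le1+2/L$ and $n_{\rm eff}=M/\Omega^4$.

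Put $m_j=\int\varphi_j\,dt$, and let $\Pi$ be the orthogonal projection of $\mathbb R^M$ onto $m^\perp$. The *reduced family* $\bar\varphi_j=\sum_l\Pi_{jl}\varphi_l$ is what remains after an intercept has been fitted.

### 2.3 The Generator and Its Reversal

Let $\mu$ be the law of $X_0$. We write $\|\cdot\|_p$ for the norm of $L^p(\mu)$ or $L^p(\mathbb P)$, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mu)$. A function is *centred* if $\mu(h)=0$.

Let $P_t$ and $\mathcal L$ be the semigroup and generator of $X$, and $P_t^\dagger$ and $\mathcal L^\dagger$ those of $(X_{-t})$. Put $a=\sigma\sigma^\top$ and $Dh=\sigma^\top\nabla h$. Let $\mathcal D_p$ be the domain of $\mathcal L$ in $L^p(\mu)$, with the graph norm. For smooth elliptic coefficients, $\mu$ has a smooth positive density $\pi$, and $u=\operatorname{div}(a\pi)/(2\pi)$.

## 3. Theoretical Framework

### 3.1 Standing Assumptions

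**A1 (Stationarity).** The solution $(X_t)_{t\in\mathbb R}$ is stationary and mixing. Its reversal solves (1) with a drift $b^\dagger$ and the same $\sigma$. The functions $x,b,b^\dagger,\sigma,f_k$ lie in $L^2(\mu)$, and $b=\Theta c^*$.

**A2 (Mixing and smoothing).** The coefficients are smooth and $\sigma(x)$ is invertible. There are $C,\lambda>0$ such that, for bounded $h$,

$$\|P_th-\mu(h)\|_2\le Ce^{-\lambda t}\|h\|_2\quad(t\ge0),\qquad |DP_th|^2\le Ct^{-1}P_t(h^2)\quad(0<t\le1).$$

The same bounds hold for $P_t^\dagger$.

**A3 (Growth).** The components of the $f_k$ lie in $\mathcal D_4$. There are linear spaces $\mathcal A_1,\mathcal A_2$ of smooth functions with the following properties.

- $\mathcal A_1$ contains the affine functions and is stable under $\mathcal L$ and $\mathcal L^\dagger$. For $h\in\mathcal A_1$, both $h$ and the components of $Dh$ lie in $\mathcal D_8$.
- $\mathcal A_2\subset\mathcal D_4$ is stable under $\mathcal L$. It contains every smooth function whose gradient is a finite sum of terms $h_1\nabla h_2$ with $h_1,h_2\in\mathcal A_1$. In particular, it contains all products $h_1h_2$.

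**A4 (Library).** The library spans a centred field $f^0=\Theta c^0\in\mathcal A_1^d$ with $\|f^0-u\|_2\le\delta_0$. The constant $\delta_0>0$ depends only on the diffusion and is fixed in Appendix C.

**Remark 1 (Scope).** Suppose $\mu$ has all moments, and $b,b^\dagger,\sigma,f_k$ are smooth with all derivatives of polynomial growth. Then A3 holds, with $\mathcal A_1=\mathcal A_2$ the space of all such functions.

A4 is automatic for reversible diffusions, with $f^0=b$. In the polynomial-growth setting, if $\mu$ has an exponential moment, polynomials are dense in $L^2(\mu)$. A4 then holds for every library containing the monomial fields up to a sufficiently high degree.

### 3.2 Endogeneity Without a Non-Cancellation Hypothesis

We begin with a repeated window, where A1 suffices. Let $\Delta t=0$ and $\varphi_j=\varphi(\cdot-jL')$, with $\varphi\in L^2[0,L]$ and any stride $L'>0$. Write $A[f]=\int\varphi f(X_t)\,dt$ and $Z=\int\varphi\,\sigma(X_t)\,dW_t$. Put

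$$G_{kl}=\mathbb E\big[A[f_k]\cdot A[f_l]\big],\qquad q_k=\mathbb E\big[A[f_k]\cdot Z\big].$$

If $G$ is nonsingular, the ergodic theorem gives $\hat c\to c_\infty=c^*+G^{-1}q$ almost surely, as in [1, 2].

**Theorem 2 (The cross term).** *Under A1, for every $f\in L^2(\mu;\mathbb R^d)$,*

$$\mathbb E\big[A[f]\cdot Z\big]=-2\iint_{t<s}\varphi(s)\varphi(t)\,\mathbb E[f(X_s)\cdot u(X_t)]\,dt\,ds. \tag{2}$$

*In particular, $\mathbb E[A[u]\cdot Z]=-\mathbb E|A[u]|^2$. If $u=\Theta c^u$, $G$ is nonsingular and $\mu(\operatorname{tr}a)>0$, then*

$$(c_\infty-c^*)^\top G\,(c_\infty-c^*)\ \ge\ c^{u\top}Gc^u\ >\ 0 .$$

So the bias is at least as large as the whole osmotic velocity, in the norm of the regression. For reversible diffusions equality holds, since $c_\infty=0$ by [2]. Appendix A shows that $q\neq0$ carries over to the Euler–Maruyama chains of [1] at small step size.

### 3.3 A Lower Bound for All Families

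**Theorem 3 (Uniform endogeneity).** *Assume A1–A4 and one of the following.*

- *(a) The library spans the constant fields. In this case $\tau,\Omega,n_{\rm eff}$ refer to the reduced family.*
- *(b) Every $f_k$ is centred.*
- *(c) Each $\varphi_j$ is supported in an interval of length at most $L$.*

*There are $\varepsilon,p_0,\eta_0,C>0$, depending only on the diffusion and the library (and on $L$ in case (c)), with the following property. For every $T$, every $M$, every $\Delta t\ge0$, and every family with $\tau>0$ and $\Delta t\,\Omega^2\le\eta_0$,*

$$\mathbb P\big(|\hat c-c^*|\ge\varepsilon\big)\ \ge\ \max\Big\{p_0,\ 1-\frac C{n_{\rm eff}}\Big\}. \tag{3}$$

*Consequently no sequence of such designs gives a consistent estimator.*

For continuous observation the resolution condition is empty. The condition $\tau>0$ says only that some (reduced) test function is nonzero.

**Remark 2 (Sparse selection).** For a reversible diffusion in case (b) or (c), the bound also holds for least squares refitted on any data-selected support. If the support omits a true term, the error is at least the smallest nonzero $|c_k^*|$. Otherwise the normal equation in the direction $f^0=b$ holds, and the proof uses no other.

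### 3.4 Moment Comparison

The main tool is the following.

**Theorem 4 (Quadratic functionals).** *Assume A1–A3. Let $f\in\mathcal A_1^d$ be centred, and let $g(x)=x-\mathbb EX_0$. There is $C$ such that, for every compactly supported finite signed measure $\nu$ on $\mathbb R^2$, the variable $H=\iint f(X_s)\cdot g(X_t)\,\nu(ds,dt)$ satisfies*

$$\|H-\mathbb EH\|_4\le C\,\|H-\mathbb EH\|_2 .$$

The right side is the actual standard deviation, so the bound survives any cancellation within $\nu$.

### 3.5 Sharpness

**Proposition 1.**

*(i) A4 cannot be dropped. There are a planar linear diffusion and a centred library satisfying A1–A3, and a smooth window, for which the tiled estimator converges almost surely to $c^*$.*

*(ii) The resolution condition has the right order. For a linearly independent library, Theorem 3(c) fails for every $\eta_0>2$.*

*Proof.* (i) Let $J$ be the quarter-turn matrix. Take $b(x)=Bx$ with $B=-I+2J$, $\sigma=\sqrt2I$, and the library $\{b\}$. Then $\mu=\mathcal N(0,I)$ and $u(x)=-x$. With $\zeta=1-2i$,

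$$\mathbb E[b(X_r)\cdot u(X_0)]=-\operatorname{tr}(Be^{rB})=2\operatorname{Re}(\zeta e^{-\zeta r}),\qquad r\ge0 .$$

By (2) and Plancherel's theorem,

$$q=-\frac2\pi\int|\hat\varphi(\omega)|^2\,\frac{25-3\omega^2}{(\omega^2-3)^2+16}\,d\omega .$$

Take $\varphi(t)=\chi(t/L)\cos(\omega_0t)$, with $\chi$ a smooth bump on $[0,1]$. For large $L$ the spectrum concentrates at $\pm\omega_0$, so $q<0$ at $\omega_0=0$ and $q>0$ at $\omega_0=3$. Some intermediate $\omega_0$ gives $q=0$. Also $G>0$, by (11) below.

(ii) For the windows $\mathbf 1_{[t_j,t_{j+1})}$ we have $\Delta t\,\Omega^2\to2$ as $\Delta t\to0$. As $T\to\infty$, $\Theta\hat c$ converges to the $L^2(\mu)$ projection of $(P_{\Delta t}x-x)/\Delta t$ onto the span of the library. This projection tends to $b$ as $\Delta t\to0$. ∎

## 4. Dynamical Systems Applications

For constant invertible $\sigma$, two standard facts verify A2. If $\xi\cdot b'(x)\xi\le C|\xi|^2$ for all $x,\xi$, the Bismut–Elworthy–Li formula [11] gives the gradient bound. If $\pi\propto e^{-V}$ and $\liminf_{|x|\to\infty}x\cdot\nabla V/|x|>0$, then $\mu$ satisfies a Poincaré inequality [12], which gives the $L^2$ decay.

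### 4.1 The Three Scalar Benchmarks of [1]

The Ornstein–Uhlenbeck process and the double well $b=x-x^3$ satisfy A1–A4, by these facts and Remark 1.

The multiplicative system has $b=-2x$, $\sigma=\frac12\sqrt{1+x^2}$ and $\pi\propto(1+x^2)^{-9}$. In the variable $y=2\operatorname{arsinh}x$ it has unit noise and drift $-\frac{17}4\tanh(y/2)$, so A2 holds. For A3, take $\mathcal A_1$ and $\mathcal A_2$ to be the polynomials of degree at most one and at most two. The quartic library lies in $\mathcal D_4$ because $\mu$ has a finite sixteenth moment.

Theorem 3(a) therefore applies to all three systems with the library $[1,x,\dots,x^4]$.

### 4.2 Irreversible Systems

Suppose each coordinate is regressed on the same scalar library, of polynomial growth as in Remark 1. The span is then stable under constant matrices, and A1–A4 hold with $f^0=u$ in two classes.

- **Stable linear systems** $b=Bx$ with constant invertible $\sigma$. Here $u=-\frac12a\Sigma^{-1}B^{-1}b$, where $\Sigma$ is the stationary covariance.
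- **Rotated gradient systems** $b=-(I+J)\nabla V$ with $J$ antisymmetric and $\sigma=\sqrt2I$. Here $u=(I+J)^{-1}b$. We assume that $V$ has bounded Hessian and derivatives of polynomial growth, and that $x\cdot\nabla V\ge c|x|^2-C$ for some $c>0$.

## 5. Discussion and Future Directions

### 5.1 Limitations

The constants in Theorem 3 are not explicit. The theorem requires smooth elliptic coefficients and samples of the diffusion itself. For Euler–Maruyama data we prove only the fixed-window statement in Appendix A. Test functions or weights chosen from the data are not covered.

### 5.2 Future Work

We do not know whether $p_0$ can be taken arbitrarily close to one by decreasing $\varepsilon$, uniformly over families. A hypoelliptic version of Theorem 4 is also open.

## 6. Conclusion

The bias found in [1] is not an artefact of fixed width, tiling or reversibility. Under the stated assumptions, least squares on resolved deterministic time projections stays a fixed distance from the true drift with a fixed probability, at every sample size.

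## Appendix A. The Cross Term

### A.1 Proof of Theorem 2

For $s\le t_1<t_2$, the forward equation gives

$$\mathbb E[f(X_s)\cdot(X_{t_2}-X_{t_1})]=\int_{t_1}^{t_2}\mathbb E[f(X_s)\cdot b(X_t)]\,dt .$$

For $t_1<t_2\le s$, the reversed equation gives the same formula with $-b^\dagger$ in place of $b$. Hence, first for step functions and then by density,

$$\mathbb E\Big[f(X_s)\cdot\!\int\varphi\,dX\Big]=(\varphi*\beta)(s),\qquad \beta(r)=\begin{cases}\mathbb E[f(X_r)\cdot b(X_0)],&r<0,\\-\mathbb E[f(X_r)\cdot b^\dagger(X_0)],&r>0.\end{cases} \tag{4}$$

Subtract $\mathbb E[f(X_s)\cdot A[b]]$ and integrate against $\varphi(s)\,ds$. This gives (2).

For $f=u$ the integrand in (2) is symmetric, so the right side is $-\mathbb E|A[u]|^2$. Thus $c^{u\top}G(c_\infty-c^*)=-c^{u\top}Gc^u$, and Cauchy–Schwarz gives the inequality.

Finally, apply Itô's formula to $|X_t|^2$ in both time directions and take expectations. This gives $2\mu(x\cdot u)=-\mu(\operatorname{tr}a)$, so $u\ne0$. ∎

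### A.2 Euler–Maruyama Data

In addition to the hypotheses of Theorem 2, assume the following.

- The coefficients are locally Lipschitz with linear growth, and $\mu$ is the unique invariant law.
- The $f_k$ are continuous and $O(1+|x|^n)$ for some $n\ge1$, and $\varphi$ has bounded variation.
- The Euler chains have invariant laws whose moments of some order above $2n$ stay bounded as $\Delta t\to0$.

These invariant laws are tight. By weak convergence of the Euler scheme, every limit of the interpolated stationary chains is a stationary solution of (1), and so has the law of $X$.

The discrete versions of $A[f_k]$ and $\int\varphi\,dX$ converge uniformly on compact sets of continuous paths. For the second, use summation by parts. The moment bound makes their products uniformly integrable.

Hence the quantities $G_L,q_L$ of [1] tend to $G,q$. Since $q\ne0$, the non-cancellation hypothesis of [1] holds for all small $\Delta t$.

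## Appendix B. Moment Comparison: Full Analysis

Assume A1–A3. Positive constants $c,C$ never depend on a time kernel or test function. Write $\Lambda=1+\mathcal L$, $\Lambda^\dagger=1+\mathcal L^\dagger$ and $\|z\|_{2,p}^2=\int\|z_t\|_p^2\,dt$.

### B.1 Preliminaries

Let $2\le p\le8$. Interpolating A2 with $L^\infty$ and decreasing $\lambda$, which we take below $1$, gives

$$\|P_th-\mu(h)\|_p\le Ce^{-\lambda t}\|h\|_p,\qquad\|DP_th\|_p\le Ct^{-1/2}e^{-\lambda t}\|h\|_p . \tag{5}$$

For $h\in\mathcal D_p$ we have $h-\mu(h)=-\int_0^\infty P_t\mathcal Lh\,dt$. Hence $\|Dh\|_p\le C\|\mathcal Lh\|_p$ and $\|DP_th\|_p\le Ce^{-\lambda t}\|\mathcal Lh\|_p$.

Approximating $h$ by the smooth functions $P_\epsilon h$ extends Itô's formula to $\mathcal D_p$. It follows that $\|h(X_\ell)-h(X_0)\|_p\le C_h\sqrt\ell$ for $\ell\le1$, and that multiplication is bounded from $\mathcal D_8\times\mathcal D_8$ to $\mathcal D_4$.

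Itô's formula for $P_{t-r}h(X_r)$ gives

$$h(X_t)=P_{t-s}h(X_s)+\int_s^tDP_{t-r}h(X_r)\cdot dW_r. \tag{6}$$

We may take $s=-\infty$, with first term $\mu(h)$. The Burkholder–Davis–Gundy and Minkowski inequalities give

$$\Big\|\int\eta_t\cdot dW_t\Big\|_p\le C\|\eta\|_{2,p}. \tag{7}$$

All these statements have reversed versions. By Itô's formula, $\mathcal A_1$ also lies in the $L^8$ domain of $\mathcal L^\dagger$.

If $\psi\in C_c^\infty$ is centred, then $\psi\pi$ is the divergence of a smooth compactly supported field. Integration by parts gives, for a ball $O$ depending on $\psi$,

$$|\langle z,\psi\rangle|\le C_\psi\|Dz\|_{L^2(O)}. \tag{8}$$

The functions $\Lambda\psi$ and $\Lambda^\dagger\psi$ are again centred and compactly supported. On a finite-dimensional space of centred functions, pairings with finitely many such $\psi$ define a norm.

Finally, differentiating $e^sP_sh$ gives

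$$P_rh-e^{-r}h=\int_0^re^{-(r-s)}P_s\Lambda h\,ds. \tag{9}$$

For centred $h\in\mathcal A_1$, this has $\mathcal D_8$ norm at most $C_hre^{-\lambda r}$.

**Lemma 1 (Linear functionals).** *Let $\mathcal E\subset\mathcal D_p$ be a finite-dimensional space of centred functions, and let $n$ be a compactly supported finite $\mathcal E$-valued measure. Put*

$$z_t=\int_{(t,\infty)}P_{s-t}\,n(ds),\qquad\kappa_t=\int_{(t,\infty)}e^{-(s-t)}n(ds).$$

*Then $c\|\kappa\|_{L^2}\le\|Dz\|_{2,2}\le\|Dz\|_{2,p}\le C\|\kappa\|_{L^2}$.*

*Proof.* By (9) and Fubini's theorem,

$$z_t-\kappa_t=\int_0^\infty P_r\Lambda\kappa_{t+r}\,dr=\int_0^\infty e^{-r}\Lambda z_{t+r}\,dr. \tag{10}$$

The first expression, (5) and Young's inequality give the upper bound. For the lower bound, pair the second expression with centred test functions and move $\Lambda$ onto them. By (8),

$$|\kappa_t|\le C\|Dz_t\|_2+C\int_0^\infty e^{-r}\|Dz_{t+r}\|_2\,dr .$$

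Apply Young's inequality again. ∎

Take $n=h\alpha$, with $h\in\mathcal D_p$ centred and nonzero. By (6), $\int h(X_s)\,\alpha(ds)=\int Dz_t(X_t)\cdot dW_t$. Therefore

$$c_h\|\alpha\|_{-1}\le\Big\|\int h(X)\,d\alpha\Big\|_2\le\Big\|\int h(X)\,d\alpha\Big\|_p\le C_h\|\alpha\|_{-1}. \tag{11}$$

### B.2 Two Nearby Times

Let $\mathcal B$ be the span of the functions $f(x)\cdot g(y)$ and $g(x)\cdot f(y)$, with any norm. For $B\in\mathcal B$ put $F_B=(D\otimes D)B$. Elements of $\mathcal B$ are centred in each variable, so $F_B\equiv0$ forces $B=0$.

**Lemma 2.** *For $B\in\mathcal B$ and $0<\ell\le1$,*

$$c\sqrt\ell\,|B|\le\|F_B(X_0,X_\ell)\|_2,\qquad\|F_B(X_0,X_\ell)\|_4\le C\|F_B(X_0,X_\ell)\|_2 .$$

*Proof.* Let $\mathcal B_0=\{B:F_B(x,x)\equiv0\}$, and let $\mathcal B_1$ be a complement. Write $B=B_1+\ell^{-1/2}B_0$ with $B_i\in\mathcal B_i$. It suffices to show that both norms are comparable to $|B_1|+|B_0|$.

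The upper bound follows from Hölder's inequality and $\|Dh(X_\ell)-Dh(X_0)\|_8\le C_h\sqrt\ell$ for $h\in\mathcal A_1$.

Suppose the lower bound fails. Then there are convergent sequences $\ell_n\to\ell$ and $B_i^n\to B_i$, with $|B_1|+|B_0|=1$, along which the $L^2$ norm tends to zero.

If $\ell>0$, positivity of the transition density gives $B_1+\ell^{-1/2}B_0=0$, a contradiction.

If $\ell=0$, a Taylor expansion shows that the variables converge in law to

$$F_{B_1}(X_0,X_0)+\sum_i\partial_{y_i}F_{B_0}(X_0,X_0)\,(\sigma(X_0)\xi)_i ,$$

where $\xi$ is standard normal and independent of $X_0$. This limit vanishes. Hence $B_1=0$ and $\nabla_yF_{B_0}(x,x)\equiv0$. For some scalars $\theta_1,\theta_2$, with $f'$ the Jacobian,

$$F_{B_0}(x,y)=\sigma(x)^\top\big[\theta_1f'(x)^\top+\theta_2f'(y)\big]\sigma(y)=\theta_2\,\sigma(x)^\top\big[f'(y)-f'(x)\big]\sigma(y).$$

The vanishing derivative makes $\theta_2f'$ constant. So $F_{B_0}\equiv0$ and $B_0=0$, again a contradiction. ∎

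### B.3 Proof of Theorem 4

The map $(s,t)\mapsto f(X_s)\cdot g(X_t)$ is continuous into $L^4$. By approximation, we may assume that $\nu$ has a smooth density with compact support off the diagonal. Folding across the diagonal gives

$$H=\iint_{s<t}\nu_{s,t}(X_s,X_t)\,ds\,dt,$$

where $\nu_{s,t}\in\mathcal B$ is smooth in $(s,t)$ and compactly supported in $\{s<t\}$. Define

$$U_{s,t}=\iint(P_r^\dagger\otimes P_{r'})\,\nu_{s-r,t+r'}\,dr\,dr',\qquad\kappa_{s,t}=\iint e^{-r-r'}\nu_{s-r,t+r'}\,dr\,dr'.$$

Integrals in $r,r'$ without limits run over $(0,\infty)$. Both functions have compact support within $\{s\le t\}$, and $\kappa_{s,t}\in\mathcal B$. Put $\Xi_{s,t}=[(D\otimes D)U_{s,t}](X_s,X_t)$. For a function $B$ of two variables, write $\operatorname{diag}B(x)=B(x,x)$.

**Step 1: A forward–backward decomposition.** Apply (6) to the later factor in $H$, and then to the resulting function of the earlier state. This gives $H-\mathbb EH=\int\eta_t\cdot dW_t$, where

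$$\eta_t=\iint[(I\otimes DP_{r'})\nu_{t-r,t+r'}](X_{t-r},X_t)\,dr\,dr'+\int_t^\infty DP_{s-t}w_s(X_t)\,ds$$

and $w_s=\operatorname{diag}\int(I\otimes P_r)\nu_{s,s+r}\,dr$.

Fix $t$. Expand the factor depending on $X_{t-r}$ by (6) for the reversed process $(X_{t-r})_{r\ge0}$, driven by a Brownian motion $\widetilde W$. This gives

$$\eta_t=\gamma_t(X_t)+\int_0^\infty\Xi_{t-r,t}^\top\,d\widetilde W_r,\qquad\gamma_t=\operatorname{diag}(I\otimes D)U_{t,t}+\int_t^\infty DP_{s-t}w_s\,ds .$$

The bounds of B.1 justify both uses of the stochastic Fubini theorem. Set $v_*^2=\iint_{s<t}\|\Xi_{s,t}\|_2^2\,ds\,dt$. Using the Itô isometry twice and (7) twice,

$$\operatorname{Var}H=\|\gamma\|_{2,2}^2+v_*^2,\qquad\|H-\mathbb EH\|_4^2\le C\|\gamma\|_{2,4}^2+C\iint_{s<t}\|\Xi_{s,t}\|_4^2\,ds\,dt. \tag{12}$$

We will bound the last two terms by $C\operatorname{Var}H$.

**Step 2: The leading part of $\Xi$.** Apply the first identity of (10) in each variable:

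$$\begin{aligned}U_{s,t}=\kappa_{s,t}&+\int(P_r^\dagger\Lambda^\dagger\otimes I)\kappa_{s-r,t}\,dr+\int(I\otimes P_r\Lambda)\kappa_{s,t+r}\,dr\\&+\iint(P_r^\dagger\Lambda^\dagger\otimes P_{r'}\Lambda)\kappa_{s-r,t+r'}\,dr\,dr'.\end{aligned} \tag{13}$$

Accordingly write $\Xi_{s,t}=F_{\kappa_{s,t}}(X_s,X_t)+R_{s,t}$. For $\ell>0$ define

$$k(\ell)^2=\int|\kappa_{s,s+\ell}|^2ds,\qquad v(\ell)^2=\int\|\Xi_{s,s+\ell}\|_2^2\,ds,\qquad\Psi(\ell)=\int e^{-\lambda r/2}k(\ell+r)\,dr .$$

Then $\int_0^\infty v^2=v_*^2$. The Hölder and Minkowski inequalities give

$$\Big(\int\|R_{s,s+\ell}\|_4^2\,ds\Big)^{1/2}\le C\int(1+r)e^{-\lambda r}k(\ell+r)\,dr\le C\Psi(\ell). \tag{14}$$

**Step 3: Lags at least one.** Let $O$ be a ball with $\mu(O)>1/2$. The transition density $p_{1/3}$ is continuous and positive. For $x,y\in O$ and $\ell\ge1$, the Chapman–Kolmogorov equation gives

$$p_\ell(x,y)\ge c_O\,\mathbb P(X_0\in O,\ X_{\ell-2/3}\in O)\ge c_O\,(2\mu(O)-1).$$

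Integrate by parts as in (8), in both variables. For centred $\psi,\psi'\in C_c^\infty$ we obtain

$$|\langle U_{s,t},\psi\otimes\psi'\rangle|\le C_{\psi,\psi'}\|\Xi_{s,t}\|_2\qquad(t-s\ge1).$$

The second identity of (10), applied in each variable, inverts (13):

$$\begin{aligned}\kappa_{s,t}=U_{s,t}&-\int e^{-r}(\Lambda^\dagger\otimes I)U_{s-r,t}\,dr-\int e^{-r}(I\otimes\Lambda)U_{s,t+r}\,dr\\&+\iint e^{-r-r'}(\Lambda^\dagger\otimes\Lambda)U_{s-r,t+r'}\,dr\,dr'.\end{aligned}$$

Every lag on the right is at least $t-s$. Pair with finitely many $\psi\otimes\psi'$ that separate $\mathcal B$, and move the operators onto them. For $\ell\ge1$ this yields

$$k(\ell)\le Cv(\ell)+C\int(1+r)e^{-r}v(\ell+r)\,dr .$$

By the Young and Cauchy–Schwarz inequalities,

$$\int_1^\infty(k^2+\Psi^2)\,d\ell+\Psi(1)^2\le Cv_*^2. \tag{15}$$

**Step 4: Short lags.** For $\ell\le1$, Lemma 2 and (14) give

$$\sqrt\ell\,k(\ell)\le Cv(\ell)+C\Psi(\ell).$$

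Also $\Psi(\ell)\le\Psi(1)+\int_\ell^1k$. By (15) and Cauchy–Schwarz,

$$\Psi(\ell)\le Cv_*\big(1+\sqrt{\log(1/\ell)}\big)+C\int_\ell^1r^{-1/2}\Psi(r)\,dr .$$

Since $r^{-1/2}$ is integrable, Gronwall's inequality gives $\Psi(\ell)\le Cv_*(1+\sqrt{\log(1/\ell)})$. Together with (15), this shows that $\int_0^\infty(\Psi^2+(\ell\wedge1)k^2)\,d\ell\le Cv_*^2$. In particular,

$$\int re^{-\lambda r}k(r)\,dr\le Cv_*. \tag{16}$$

Now consider $(\int\|\Xi_{s,s+\ell}\|_4^2\,ds)^{1/2}$. For $\ell\le1$ it is at most $C(v+\Psi)(\ell)$, by the second part of Lemma 2 and (14). For $\ell\ge1$ it is at most $C(k+\Psi)(\ell)$. Therefore

$$\iint_{s<t}\|\Xi_{s,t}\|_4^2\,ds\,dt\le Cv_*^2. \tag{17}$$

**Step 5: Reduction of $\gamma$ to finite dimension.** We claim that

$$\gamma_t=y_t+\int_t^\infty DP_{s-t}n_s\,ds+\rho_t,\qquad\|\rho\|_{2,4}\le Cv_*. \tag{18}$$

Here $y$ and $n$ are smooth and compactly supported in time. They take values in finite-dimensional spaces

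$$\mathcal V\subset\operatorname{span}\{h_1Dh_2:h_1,h_2\in\mathcal A_1\},\qquad\mathcal E\subset\mathcal A_2,$$

which do not depend on $\nu$.

For the first term of $\gamma_t$, use (13) with $s=t$. In the two single integrals, replace $P_r^\dagger$ and $P_r$ by $e^{-r}$. After applying $\operatorname{diag}(I\otimes D)$, the first three terms then lie in a fixed space $\mathcal V$. By (9), the replacement errors have $\|\cdot\|_{2,4}$ norm at most $C\int re^{-\lambda r}k(r)\,dr$. The double integral obeys the same bound. So (16) places all of these in $\rho$.

For the second term, let $\partial_1$ denote the derivative in the first time index. Since $\int e^{-r}\nu_{s,t+r}\,dr=(1+\partial_1)\kappa_{s,t}$, identity (10) gives

$$w_s=\operatorname{diag}\Big\{[(1+\partial_1)\kappa]_{s,s}+\int(I\otimes P_r\Lambda)[(1+\partial_1)\kappa]_{s,s+r}\,dr\Big\}.$$

Use $[\partial_1\kappa]_{s,s+r}=(\partial_s-\partial_r)(\kappa_{s,s+r})$ and integrate by parts in $r$:

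$$w_s=\operatorname{diag}\Big\{[(1+\partial_1+I\otimes\Lambda)\kappa]_{s,s}+\int(I\otimes P_r\Lambda^2)\kappa_{s,s+r}\,dr+\frac d{ds}\int(I\otimes P_r\Lambda)\kappa_{s,s+r}\,dr\Big\}.$$

Replace $P_r$ by $e^{-r}$ in both integrals. This gives $w_s=n_s+e^1_s+\frac d{ds}e^2_s$, with $n_s$ in a fixed space $\mathcal E$. By (9), the product bound of B.1 and (16),

$$\int\|e^i_s\|_{\mathcal D_4}^2\,ds\le Cv_*^2\qquad(i=1,2).$$

After an integration by parts in $s$, the contribution of these errors to $\gamma_t$ is

$$-De^2_t+\int_t^\infty DP_{s-t}\big(e^1_s-\mathcal Le^2_s\big)\,ds .$$

By (5) and Young's inequality, its $\|\cdot\|_{2,4}$ norm is at most $Cv_*$. This proves (18).

**Step 6: The finite-dimensional part.** Let $\mathcal G$ be the space of fields in $L^2(\mu)$ of the form $Dz$ with $z\in H^1_{\rm loc}$. It is closed, by the Poincaré inequality on balls. Write $\mathcal V=(\mathcal V\cap\mathcal G)\oplus\mathcal V'$, and correspondingly $y_t=D\phi_t+y_t'$.

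By A3, the potential $\phi_t$ can be chosen centred and in a fixed finite-dimensional subspace of $\mathcal A_2$. Since $\phi_t=-\int_t^\infty P_{s-t}(\dot\phi_s+\mathcal L\phi_s)\,ds$, we have

$$\gamma_t-\rho_t=y_t'+Dz_t,\qquad z_t=\int_t^\infty P_{s-t}\big(n_s-\mu(n_s)-\dot\phi_s-\mathcal L\phi_s\big)\,ds .$$

The $L^2$ distance to $\mathcal G$ is a norm on the finite-dimensional space $\mathcal V'$. Hence $\|y_t'\|_4\le C\|\gamma_t-\rho_t\|_2$, and then also $\|Dz_t\|_2\le C\|\gamma_t-\rho_t\|_2$. Lemma 1 gives $\|Dz\|_{2,4}\le C\|Dz\|_{2,2}$. Therefore

$$\|\gamma\|_{2,4}\le C\|\gamma\|_{2,2}+Cv_* .$$

Together with (12) and (17), this proves the theorem. ∎

## Appendix C. Proof of Theorem 3

**Step 1: Means of the library.** In case (a), the normal equations for the constants say that $\Pi$ leaves the residual unchanged. So $\hat c$ also solves the normal equations of the reduced family. We pass to that family, for which $m=0$.

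In case (c), pair $\varphi_j$ with the function $e^{-\operatorname{dist}(\cdot,I_j)}$, where $I_j$ is its supporting interval. This function has squared $H^1$ norm at most $L+2$, so $|m|^2\le(L+2)\tau$.

We have $A_j[f_k]=A_j[f_k-\mu(f_k)]+m_j\mu(f_k)$. In all three cases, therefore, the Frobenius norm of $A$ satisfies

$$|A|^2\le2N_0+C\tau,\qquad N_0=\sum_{j,k}\big|A_j[f_k-\mu(f_k)]\big|^2. \tag{19}$$

Define

$$Q=\sum_jA_j[f^0]\cdot S_j,\qquad N=\sum_jA_j[f^0]\cdot A_j[b],\qquad Y=Q-N .$$

The normal equations give $Y=c^{0\top}A^\top A(\hat c-c^*)$, so

$$|Y|\le|c^0|\,|A|^2\,|\hat c-c^*|. \tag{20}$$

**Step 2: The mean for continuous observation.** The field $u=\frac12(\mathcal L+\mathcal L^\dagger)x$ is centred, nonzero and in $\mathcal A_1^d$. By Theorem 2 and (11), every test function satisfies

$$\mathbb E[A[u]\cdot Z]\le-c_1\|\varphi\|_{-1}^2 .$$

For $h=f^0-u$ put $\chi(r)=\langle P_r^\dagger u,h\rangle$. Then $|\chi|+|\chi'|+|\chi''|\le Ce^{-\lambda r}\|h\|_2$. After two integrations by parts, the Fourier transform of $\chi(|r|)$ is at most $C_1\|h\|_2/(1+\omega^2)$ in modulus. By (2),

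$$\big|\mathbb E[A[h]\cdot Z]\big|\le C_1\|h\|_2\|\varphi\|_{-1}^2 .$$

The constants $c_1,C_1$ depend only on the diffusion. Set $\delta_0=c_1/(2C_1)$. Summing over $j$ gives $\mathbb EY\le-c_1\tau/2$ when $\Delta t=0$.

**Step 3: The effect of sampling.** Take $\eta_0\le1$, so that $\Delta t\le\Delta t\,\Omega\le1$. The measure $\alpha_j-\varphi_j\,dt$ is the distributional derivative of the function $\Phi_j$ equal to $\varphi_j(t_n)(t_{n+1}-t)$ on $[t_n,t_{n+1})$. Hence

$$\|\alpha_j-\varphi_j\|_{-1}\le\|\Phi_j\|_{L^2}\le\Delta t\,\|\varphi_j\|_{L^2},\qquad\sum_j\|\alpha_j\|_{-1}^2\le4\tau .$$

By (11) and Cauchy–Schwarz, replacing $\varphi_j\,dt$ by $\alpha_j$ changes $\mathbb EN$ by at most $C\Delta t\,\Omega\tau$.

For $f=f^0$, the function $\beta$ in (4) equals $\langle f^0,P_{-r}b\rangle$ for $r<0$ and $-\langle P_rf^0,b^\dagger\rangle$ for $r>0$. It has bounded variation, so $\|(\varphi_j*\beta)'\|_{L^2}\le C\|\varphi_j\|_{L^2}$. The change in $\mathbb EQ$ is therefore

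$$\Big|\sum_j\int(\varphi_j*\beta)'\,\Phi_j\,dt\Big|\le C\Delta t\,\Omega^2\tau .$$

For $\eta_0$ small enough, we conclude that

$$\mathbb EY\le-c_1\tau/4. \tag{21}$$

**Step 4: The uniform probability bound.** For step functions, $S_j$ is a finite linear combination of values of $g(X)$. Theorem 4 then applies to $Q$ and gives $\|Q\|_4\le C\|Q\|_2$. This extends to all $\varphi_j\in L^2[0,T]$ by approximation, because $S_j$ and $A_j[f^0]$ depend continuously on $\varphi_j$ in $L^8$.

By (11), $\|N\|_4\le\sum_j\|A_j[f^0]\|_8\|A_j[b]\|_8\le C\tau$. By (21), $\tau\le C\|Y\|_2$. Hence

$$\|Y\|_4\le C\|Q\|_2+C\tau\le C\|Y\|_2 .$$

The Paley–Zygmund inequality for $Y^2$ now gives a constant $p_0>0$ with

$$\mathbb P\big(|Y|\ge c_1\tau/8\big)\ge\mathbb P\big(|Y|\ge\tfrac12\|Y\|_2\big)\ge2p_0 .$$

By (11), $\mathbb EN_0\le C\tau$. So (19) and Markov's inequality give $\mathbb P(|A|^2>C\tau/p_0)\le p_0$. Inserting both bounds in (20) gives $|\hat c-c^*|\ge\varepsilon$ with probability at least $p_0$.

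**Step 5: Many effective equations.** Consider linear maps from $L^2(\mathbb R)$ to random variables of the form

$$I(\phi)=\int\Big(\int\phi(t+r)\,\theta_r(X_t)\,\varrho(dr)\Big)\cdot dW_t,\qquad\int\|\theta_r\|_4\,\varrho(dr)<\infty .$$

Let $I_t(\phi)$ be the integral up to time $t$. By (7), $\|I_t(\phi)\|_4\le C\|\phi\|_{L^2}$.

Put $\kappa_j(t)=\int_{(t,\infty)}e^{-(s-t)}\alpha_j(ds)$. By (10), for centred $h\in\mathcal D_4$ we have $A_j[h]=I(\kappa_j)$. Here $\varrho$ is a unit mass at $0$ plus Lebesgue measure on $(0,\infty)$, with $\theta_0=Dh$ and $\theta_r=DP_r\Lambda h$. The components of $\int\varphi_jb(X)\,dt$ have the same form, and those of $\int\varphi_j\sigma\,dW$ have the form $I(\varphi_j)$.

So $Y$ and $N_0$ are combinations of a fixed number of sums

$$\Sigma=\sum_jI(\kappa_j)\,I'(\phi_j),\qquad\sum_j\|\phi_j\|_{L^2}^2\le C\Omega^2\tau .$$

The linear map $\varphi_j\mapsto\kappa_j$ is bounded from $L^2$ to $L^2\cap L^\infty$, uniformly for $\Delta t\le1$. Thus

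$$\Big\|\sum_j\xi_j\kappa_j\Big\|_{L^2}^2\le C\Gamma|\xi|^2\quad(\xi\in\mathbb R^M),\qquad\sup_t\sum_j\kappa_j(t)^2\le C\Gamma .$$

Itô's product rule writes $\Sigma$ as two stochastic integrals plus a bracket. The first stochastic integral has integrand

$$\int I_t\Big(\sum_j\phi_j(t+r)\kappa_j\Big)\,\theta'_r(X_t)\,\varrho'(dr),$$

and the second is obtained by exchanging the two factors. By the Hölder and Minkowski inequalities, each has variance at most

$$C\iint\Big(\sum_j\kappa_j(s)\phi_j(t)\Big)^2ds\,dt\le C\Gamma\Omega^2\tau .$$

The bracket is the $\varrho\otimes\varrho'$ integral of

$$\int\vartheta_{r,r'}(t)\,(\theta_r\cdot\theta'_{r'})(X_t)\,dt,\qquad\vartheta_{r,r'}(t)=\sum_j\kappa_j(t+r)\phi_j(t+r').$$

By Cauchy–Schwarz, $\|\vartheta_{r,r'}\|_{L^2}^2\le C\Gamma\Omega^2\tau$. By the decay in A2, the time integral has standard deviation at most $C\|\vartheta_{r,r'}\|_{L^2}\|\theta_r\|_4\|\theta'_{r'}\|_4$. Hence

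$$\operatorname{Var}Y+\operatorname{Var}N_0\le C\Gamma\Omega^2\tau=C\tau^2/n_{\rm eff}.$$

By Chebyshev's inequality, (19) and (21), both $|Y|\ge c_1\tau/8$ and $|A|^2\le C\tau$ hold outside an event of probability $C/n_{\rm eff}$. After decreasing $\varepsilon$ if necessary, (20) gives the second bound in (3). ∎
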